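# Convergence rates for individual noise: the iteratively regularized Landweber iteration in $L^\infty$ for finitely smoothing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely smoothing nonlinear problems whose unknown lies in a Hilbert space and whose data, given on a cube, have a known error bound in the maximum norm. We assume a variational inequality with small constant and three conditions on the forward operator, which we verify for a coefficient identification problem. For every single noise, the iteratively regularized Landweber iteration with a suitable step size then reaches, without a stopping rule, the accuracy to which the given data determine the solution, up to constant factors in the error and in the source bound. Consequences are exact recovery for generic noise on full data, minimax rates for uniformly distributed noise, and rates for rounded data that can be superlinear.

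**Keywords:** regularization, nonlinear inverse problems, Landweber iteration, maximum norm, uniform noise, rounding errors

When measurement errors are bounded pointwise, as rounding errors are, it is natural to work with the data space $L^\infty$, cf. [1, 11].

A model problem is to recover $c$ in

$$-\Delta u+cu=f\quad\text{in }\Omega=(0,1)^d,\tag{1}$$
$$u=u_b\quad\text{on }\partial\Omega,\tag{2}$$

from values of $u$, where $d\le3$. This is the example of [11], except that we need $u$ to be positive up to the boundary, which excludes $u_b=0$.

More generally, we study equations

$$F(x)=y\tag{3}$$

with a solution $x^\dagger$ in a real Hilbert space $X$, where $F(x)$ is a continuous function on $\overline\Omega$ and $d$ is arbitrary. The data space is $Y=L^\infty(\Omega,\sigma)$ for a finite Borel measure $\sigma\neq0$. Lebesgue measure describes full data, and a counting measure describes point measurements. We are given $y^\delta$ and $\delta$ with

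$$\|\eta\|_Y\le\delta,\qquad \eta:=y^\delta-y.\tag{4}$$

An element $x$ is called *consistent* if $\|F(x)-y^\delta\|_Y\le\delta$.

The iteratively regularized Landweber iteration goes back to Scherzer [14]. Kaltenbacher [11] proved rates for it without any assumption on the Banach space $Y$. For Hilbert $X$ and a source condition of order $\nu$, her error bound is $O(\delta^{\nu/(\nu+1)})$. Rates for the undamped iteration with Hilbert data space can be found in [9], and rates for $L^\infty$ fitting and the residual method in [1, 5]. All these bounds refer to the worst noise of size $\delta$.

For special kinds of noise more is known. Consistent reconstruction improves the decoding of quantized bandlimited signals [15], and errors with a sharp edge allow fast rates in direct regression [10]. Hohage and Werner [8] explained the success of $L^1$ Tikhonov regularization for impulsive noise by an effective noise level, an idea that we follow. For exact point values of Sobolev functions, the attainable accuracy has been expressed through the holes in the point set [12, 13].

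We ask how accurate the iteration of [11] is *for the noise that is actually present*, and whether any method can do better on the same data. To our knowledge this has not been studied. Under the assumptions below, one quantity $\omega$, computed from the local oscillation of $\eta$, answers both questions. The iteration reaches the accuracy $O(\omega)$, and a second consistent element of the same smoothness lies at a distance of at least order $\omega$ from $x^\dagger$. The gain over the worst case can be large. For (1), (2) with $\nu=1$ in the $L^2$ scale, rounded data, and a $C^1$ state without critical points, the rate is $\delta^2$ instead of $\delta^{1/2}$.

We first fix some notation. By $\|\cdot\|_r$ we mean the $L^r(\Omega)$ norm for Lebesgue measure, and $r^*$ is the dual index. Let $a>d/2$ be an integer. We scale the norm of $H^a=H^a(\Omega)$ so that $\|g\|_\infty\le\|g\|_{H^a}$. Let $V$ be a closed subspace of $H^a$ containing $C_c^\infty(\Omega)$. The letter $Q$ denotes a half-open dyadic cube in $[0,1)^d$, with side length $h_Q$ and indicator function $\chi_Q$. The constant $C$ may change from line to line.

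Starting from an initial guess $x_0^\delta=x_0$, the iteration reads

$$x_{n+1}^\delta-x_0=(1-\alpha_n)(x_n^\delta-x_0)-\mu_nF'(x_n^\delta)^*j(F(x_n^\delta)-y^\delta),\tag{5}$$

where $j(w)\in Y^*$ is any functional with $\|j(w)\|\le1$ and $\langle j(w),w\rangle=\|w\|_Y$. The power of the residual norm in the duality mapping of [11] has been absorbed into $\mu_n$. For point measurements, $j$ can be taken as a signed evaluation at a point of largest residual.

To measure smoothness, fix $\nu\in(0,1]$, $r\in[1,\infty]$ and a bounded linear operator $T:X\to V$. Let $|x|_{\nu,r}\in[0,\infty]$ be the best constant in

$$|\langle x,v\rangle|\le|x|_{\nu,r}\,\|v\|^{1-\nu}\|Tv\|_r^\nu\qquad\text{for all }v\in X.$$

Our source condition is the variational inequality

$$|x^\dagger-x_0|_{\nu,r}\le\beta.\tag{6}$$

The first assumption on the forward operator says that it is smoothing of order exactly $a$:

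$$\begin{gathered}F\text{ maps a neighbourhood of }x_0\text{ into }F(x_0)+V\subseteq H^a\text{ with Lipschitz Fréchet derivative},\\ \text{and }F'(x_0):X\to V\text{ is bijective.}\end{gathered}\tag{7}$$

By the inverse function theorem there are then $L\ge1$ and an open ball $\mathcal B$ around $x_0$, of radius $\rho\le1/(8L^2)$, with the following properties. The operator $F$ is a diffeomorphism of $\mathcal B$ onto an open subset of $F(x_0)+V$, and for $x,x'\in\mathcal B$,

$$\|F'(x)\|\le L,\quad\|F'(x)^{-1}\|\le L,\quad\|F(x')-F(x)-F'(x)(x'-x)\|_{H^a}\le L\|x'-x\|^2.\tag{8}$$

Secondly, for some $K\ge\max\{1,\|T\|\}$ we assume the stability estimate (cf. [7])

$$\|T(x'-x)\|_r\le K\|F(x')-F(x)\|_r,\qquad x,x'\in\mathcal B.\tag{9}$$

The third assumption is needed only for lower bounds. It says that smooth changes of the data come from smooth changes of the solution:

$$\begin{gathered}|x'-x|_{\nu,r}\le K\,N(g),\qquad N(g):=\|g\|_{H^a}^{1-\nu}\|g\|_{W^{2a,r^*}}^{\nu},\\ \text{whenever }x,x'\in\mathcal B,\quad|x-x_0|_{\nu,r}\le1,\quad g=F(x')-F(x)\in C_c^\infty(\Omega).\end{gathered}\tag{10}$$

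With the excess residual $R(x)=\max\{\|F(x)-y^\delta\|_Y-\delta,\,0\}$, we choose

$$\alpha_n=\frac{32}{n+2^{20}},\qquad\mu_n=\mu\,\alpha_n^{1/3}R(x_n^\delta),\qquad0<\mu\le2^{-10}L^{-2}.\tag{11}$$

This choice involves none of $\nu$, $r$, $\beta$, $T$. We have not optimized the numerical constants.

It remains to describe the noise. The room that it leaves in the error band over $Q$ is

$$\varepsilon_Q=2\delta-\Big(\operatorname*{ess\,sup}_Q\eta-\operatorname*{ess\,inf}_Q\eta\Big),$$

where the essential bounds refer to $\sigma$, and $\varepsilon_Q=\infty$ if $\sigma(Q)=0$. Passing to a subcube cannot decrease $\varepsilon_Q$. We call a finite family of disjoint cubes $Q$ with finite heights $t_Q$ *admissible* if $0\le t_Q\le\varepsilon_Q$, and set

$$\Lambda(E)=\sup\Big\{\Big\|\sum t_Q\chi_Q\Big\|_r:\ (Q,t_Q)\text{ admissible},\ \sum t_Q^2h_Q^{d-2a}\le E^2\Big\},$$

$$\omega=\sup\{E\ge0:\ E^{1+\nu}\le\beta\Lambda(E)^\nu\}.\tag{12}$$

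The function $\Lambda$ is nondecreasing, and scaling the heights shows that $\Lambda(E)/E$ is nonincreasing. Since $t_Q\le Eh_Q^{a-d/2}$, we have $\Lambda(E)\le E$. Hence

$$\omega\le\beta,\qquad\beta\Lambda(E)^\nu\le\omega E^\nu\quad\text{for }E>\omega.\tag{13}$$

For the second inequality, let $E'\downarrow\omega$ in $\beta(\Lambda(E)/E)^\nu\le\beta(\Lambda(E')/E')^\nu<E'$.

*Remark 1.* Conditions (7), (9), (10) hold for all $\nu$ and $r$ if $X=L^2(\Omega)$ and $F=T=\mathcal P^{-1}$, where $\mathcal P:V\to L^2(\Omega)$ is a bijective differential operator of order $a$ with coefficients in $C^\infty(\overline\Omega)$. Indeed, $\langle\mathcal Pg,v\rangle=\langle\mathcal P^*\mathcal Pg,Tv\rangle$ for $g\in C_c^\infty(\Omega)$, and (10) follows from this and the Cauchy–Schwarz inequality.

They also hold for the model problem, **for all $\nu\in(0,1]$ and $r\in[2,\infty]$**, with $X=L^2(\Omega)$, $a=2$, $V=H^2\cap H_0^1$ and $T=(-\Delta)^{-1}$. Here we assume $f\in L^2$, $u_b\in H^2$, an initial guess $0\le c_0\in H^2$, and $F(c_0)>0$ on $\overline\Omega$.

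To see this, recall that $-\Delta:V\to L^2$ is an isomorphism on convex domains [6]. Hence $\mathcal L_c=-\Delta+c$ is an isomorphism for $c=c_0$, and uniformly for $c$ in a small $L^2$ ball around $c_0$. On such a ball $F$ is analytic and $F'(c)v=-\mathcal L_c^{-1}(F(c)v)$, which gives (7). Moreover, $1/F(c)$ is bounded in the Banach algebra $H^2$ if the ball is small enough. We claim that

$$\|T(cz)\|_r\le C\|c\|_2\|z\|_r,\qquad\|T(\varphi v)\|_r\le C\|\varphi\|_{H^2}\|Tv\|_r.\tag{14}$$

The operator $T$ is bounded from $L^2$ to $L^\infty$, and by symmetry from $L^1$ to $L^2$. This gives the first estimate for $r=\infty$ and $r=2$, and interpolation gives the remaining cases. For the second, put $z=Tv$ and use

$$T(\varphi v)=\varphi z+2T\operatorname{div}(z\nabla\varphi)-T(z\Delta\varphi).$$

Here $\|\nabla\varphi\|_6\le C\|\varphi\|_{H^2}$. The operator $T\operatorname{div}$ is bounded from $L^6$ to $L^\infty$ [4, Theorem 8.16]. It is also bounded from $L^{3/2}$ to $L^2$, by duality with $\nabla T:L^2\to L^3$. So the middle term can be interpolated in the same way, and (14) follows.

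For $g=F(c')-F(c)$ we have

$$c'-c=\frac{\Delta g-cg}{F(c')},\tag{15}$$

and (14) yields (9). It also yields $|\varphi x|_{\nu,r}\le C\|\varphi\|_{H^2}|x|_{\nu,r}$. For $\psi\in C_c^\infty(\Omega)$, integration by parts gives $|\psi|_{\nu,r}\le\|\psi\|_2^{1-\nu}\|\Delta\psi\|_{r^*}^\nu$. For $g\in C_c^\infty(\Omega)$ we therefore get

$$|g|_{\nu,r}+|\Delta g|_{\nu,r}\le CN(g),\qquad\|g\|_{H^2}\le C\|\Delta g\|_2\le C|\Delta g|_{\nu,r}\le CN(g).$$

Writing $cg=c_0g+g(c-c_0)$ in (15) proves (10).

Finally, the first estimate in (14) holds, with the same proof, for $\mathcal L_c^{-1}$ in place of $T$. The identities $T-\mathcal L_c^{-1}=Tc\mathcal L_c^{-1}=\mathcal L_c^{-1}cT$ and (14) then show that $\|F'(c)v\|_r$ and $\|Tv\|_r$ are equivalent. Up to a constant, (6) is thus the variational inequality of [11] with data norm $L^r$. For $r=2$ it holds with some $\beta$ whenever $c^\dagger-c_0\in\mathcal D((-\Delta)^\nu)$.

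**Theorem 1.** *Assume (7) and (9), and choose the parameters by (11). There are $\beta_0,C>0$, depending only on $F,x_0,\rho,L,K,\mu,a,d$, such that the following holds for every $x^\dagger$ satisfying (6) with $0<\beta\le\beta_0$, every $\sigma$, every $\delta\ge0$ and every $y^\delta$ satisfying (4).*

*The iterates (5) remain in $\mathcal B$, and*

$$\|x_n^\delta-x^\dagger\|\le C\big(\beta\alpha_n^{\nu/3}+\omega\big)\qquad\text{for all }n\ge0.\tag{16}$$

*If (10) holds as well, there is $\tilde x\in\mathcal B$ with*

$$\|F(\tilde x)-y^\delta\|_Y\le\delta,\qquad|\tilde x-x_0|_{\nu,r}\le2\beta,\qquad\|\tilde x-x^\dagger\|\ge\omega/C.\tag{17}$$

*Remark 2.* By (17), whatever a method returns for the data $(y^\delta,\delta)$, its error is at least $\omega/(2C)$ for one of two possible solutions with source bound $2\beta$. In this sense the accuracy reached in (16) cannot be improved for any data set.

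It is classical that choosing a consistent element of a *known* smoothness class is optimal for each data set up to a factor two [16]. The iteration (5) does not know the class, and it is optimal simultaneously for all $\nu,r,\beta$ covered by the assumptions.

In contrast to [11], no balance between $\nu$ and a degree of nonlinearity is required. In exchange we need (7) and (9), and the term $\alpha_n^{\nu/3}$ decays more slowly than the corresponding term $\alpha_n^{\nu/2}$ there.

*Proof.* We may assume $x_0=0$. Testing (6) with $v=x^\dagger$ gives $\|x^\dagger\|\le K\beta$. Let $U\subset F(\mathcal B)$ be a closed ball in $F(0)+V$ centred at $F(0)$, and put $\mathcal U=F^{-1}(U)\subset\mathcal B$. We take $\beta_0\le1$ so small that $\mathcal U$ contains all $x$ with $\|x\|\le2\|x^\dagger\|$.

*Step 1: a Sobolev function dominates a step function of comparable size.* We claim that for each $g\in H^a$ there are finitely many disjoint cubes $Q$ and heights $t_Q\ge0$ such that on each $Q$ either $g\ge t_Q$ or $g\le-t_Q$, and

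$$\|g\|_r\le C\Big\|\sum t_Q\chi_Q\Big\|_r,\qquad\sum t_Q^2h_Q^{d-2a}\le C\|g\|_{H^a}^2.\tag{18}$$

We use a Calderón–Zygmund stopping argument. Fix $b$ with $\max\{1,d/a\}<b<2$, and put

$$S_Q=\sup_Q|g|,\qquad W_Q=\Big(h_Q^{-d}\int_Q|\nabla^ag|^b\Big)^{1/b}.$$

On the unit cube, $W^{a,b}$ embeds into $C^{0,\vartheta}$ for some $\vartheta>0$. By scaling,

$$|g(\xi)-g(\xi')|\le C\big(|\xi-\xi'|/h_Q\big)^\vartheta\,(S_Q+h_Q^aW_Q),\qquad\xi,\xi'\in\overline Q.$$

Call $Q$ *flat* if $h_Q^aW_Q<S_Q$. By the last estimate there is $k_0=k_0(a,d)$ such that each flat $Q$ has a dyadic subcube $Q'$ of side $2^{-k_0}h_Q$ on which $g$ has constant sign and $|g|\ge S_Q/2$.

Since $h_Q^aW_Q\le Ch_Q^{a-d/2}\|g\|_{H^a}$, every point of $\Omega$ at which $g\ne0$ lies in a flat cube. The maximal flat cubes are therefore disjoint and cover $\{g\neq0\}$. Their subcubes $Q'$, with heights $t_{Q'}=S_Q/2$, satisfy the first inequality in (18).

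If the unit cube is flat, the second inequality follows from $\|g\|_\infty\le\|g\|_{H^a}$. Otherwise each maximal flat cube $Q$ has a parent $\hat Q$ that is not flat. With the dyadic maximal operator $\mathcal M$, we get

$$h_Q^{-a}S_Q\le h_Q^{-a}S_{\hat Q}\le2^aW_{\hat Q}\le2^a\inf_Q\big(\mathcal M|\nabla^ag|^b\big)^{1/b}.$$

Since $\mathcal M$ is bounded on $L^{2/b}$,

$$\sum S_Q^2h_Q^{d-2a}\le4^a\int_\Omega\big(\mathcal M|\nabla^ag|^b\big)^{2/b}\le C\|g\|_{H^a}^2.$$

Passing to a finite subfamily that retains half of the $L^r$ norm proves the claim.

We apply it to $g=F(x)-y$ with $x\in\mathcal B$. If $g\ge t_Q$ on $Q$, then $t_Q-\delta-R(x)\le\eta\le\delta$ holds $\sigma$-a.e. on $Q$, so $t_Q\le\varepsilon_Q+R(x)$. The same bound holds if $g\le-t_Q$. Thus the heights $\max\{t_Q-R(x),0\}$ are admissible. Using (9), (18), $\|g\|_{H^a}\le L\|x-x^\dagger\|$ and the monotonicity properties of $\Lambda$, we obtain

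$$\|T(x-x^\dagger)\|_r\le C\big(R(x)+\Lambda(\|x-x^\dagger\|)\big),\qquad x\in\mathcal B.\tag{19}$$

*Step 2: a Lyapunov function.* We use a Moreau envelope, as in [2], and convexity after a change of variables, as in [3]. For $z,z'\in\mathcal U$ put $\dot z=F'(z)^{-1}(F(z')-F(z))$. By (8), $\|\dot z-(z'-z)\|\le L^2\|z'-z\|^2$. As $2\rho L^2\le1/4$, it follows for every $\bar x\in\mathcal B$ that

$$\|\dot z\|\le\tfrac54\|z'-z\|,\qquad2\langle z-\bar x,\dot z\rangle\le\|z'-\bar x\|^2-\|z-\bar x\|^2-\tfrac12\|z'-z\|^2.\tag{20}$$

In particular, $u\mapsto\|F^{-1}(u)-\bar x\|^2$ is convex on $U$. With $\tau_n=\alpha_n^{1/3}\le\tau_0=2^{-5}$, define

$$\Psi_n(z,x)=\mu\tau_n^{-2}R(z)^2+\|z\|^2-\|x^\dagger\|^2+\tau_n^{-1}\|z-x\|^2.$$

For $x\in\mathcal B$ this is a continuous convex function of $F(z)\in U$, so it attains its minimum over $z\in\mathcal U$. We show by induction that

$$\|x_n^\delta\|\le2\|x^\dagger\|,\qquad M_n:=\min_{z\in\mathcal U}\Psi_n(z,x_n^\delta)\le2^9\tau_n^2\|x^\dagger\|^2.\tag{21}$$

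For $n=0$, the bound $R(0)\le L\|x^\dagger\|$ and (11) give $M_0\le\Psi_0(0,0)\le0$.

Assume (21) for some $n$. We drop the index $n$, write $x=x_n^\delta$ and $x^+=x_{n+1}^\delta$, let $z$ be a minimizer, and abbreviate

$$P=\mu\tau^{-2}R(z)^2,\qquad G=\|x-z\|/\tau,\qquad e=\|z-x^\dagger\|.$$

Then

$$P+\|z\|^2+\tau G^2=M+\|x^\dagger\|^2\le2\|x^\dagger\|^2.\tag{22}$$

Along the path $z_t=F^{-1}((1-t)F(z)+ty)$ we have $R(z_t)\le(1-t)R(z)$, because $R(x^\dagger)=0$. Hence the function $(1-t)^2P+\|z_t\|^2+\tau^{-1}\|z_t-x\|^2$ of $t\in[0,1]$ is minimal at $t=0$. Differentiating there and using (20) with $z'=x^\dagger$ and $\bar x=0$ yields

$$2P+\|z\|^2-\|x^\dagger\|^2\le\tfrac52Ge-\tfrac12e^2\le\tfrac{25}8G^2.$$

Consequently,

$$M+P\le4G^2.\tag{23}$$

Next, $x^+=x-\tau^3v$ with $v=x+\mu\tau^{-2}R(x)F'(x)^*j$ and $j=j(F(x)-y^\delta)$. Put $D=R(x)-R(z)$ and $w=L\|x-z\|^2=L\tau^2G^2$. If $R(x)>0$, then (8) gives $\langle j,F'(x)(x-z)\rangle\ge D-w$. So in any case

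$$2R(x)\langle j,F'(x)(x-z)\rangle\ge2R(x)(D-w)\ge R(x)^2-R(z)^2+\tfrac12D^2-2w\,(w+R(z)).$$

We combine this with $2\langle x,x-z\rangle\ge\|x\|^2-\|z\|^2$ and $\Psi_n(z,x)\le\Psi_n(x,x)$ to get

$$2\langle v,x-z\rangle\ge\tau G^2+\frac{\mu D^2}{2\tau^2}-2\mu LG^2(w+R(z)).$$

By (22), $\mu\le1$ and $L\|x^\dagger\|\le1/8$,

$$2\mu L(w+R(z))\le\tau\big(4L^2\|x^\dagger\|^2+2\sqrt2L\|x^\dagger\|\big)\le\tau/2.$$

Moreover, $R(x)^2\le2D^2+2R(z)^2$ and $\mu L^2\le2^{-10}$ imply

$$\tau^5\|v\|^2\le2\tau^5\|x\|^2+2\tau\mu^2L^2R(x)^2\le8\alpha\tau^2\|x^\dagger\|^2+\tfrac\mu2D^2+2^{-8}\alpha P.$$

These three estimates give

$$\begin{aligned}\tau^{-1}\|z-x^+\|^2&=\tau G^2-2\tau^2\langle v,x-z\rangle+\tau^5\|v\|^2\\&\le\tau G^2-\tfrac\alpha2G^2+2^{-8}\alpha P+8\alpha\tau^2\|x^\dagger\|^2.\end{aligned}$$

Since $\alpha_n/\alpha_{n+1}=1+\alpha/32$, the weights $\tau^{-1}$ and $\tau^{-2}$ grow by at most this factor from $n$ to $n+1$. Using (23) and then (21), we arrive at

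$$\begin{aligned}\Psi_{n+1}(z,x^+)&\le M+\tfrac\alpha{32}(P+\tau G^2)-\tfrac\alpha2G^2+2^{-7}\alpha P+16\alpha\tau^2\|x^\dagger\|^2\\&\le M-\tfrac\alpha4G^2+\tfrac\alpha{16}P+16\alpha\tau^2\|x^\dagger\|^2\\&\le\big(1-\tfrac\alpha{16}\big)M+16\alpha\tau^2\|x^\dagger\|^2\\&\le2^9\big(1-\tfrac\alpha{32}\big)\tau^2\|x^\dagger\|^2\le2^9\tau_{n+1}^2\|x^\dagger\|^2.\end{aligned}$$

In particular $\|z\|^2+\|z-x^+\|^2\le2\|x^\dagger\|^2$, so $\|x^+\|\le2\|x^\dagger\|$. This proves (21) for $n+1$.

*Step 3: the upper bound.* In the notation of Step 2, let $Z\ge0$ be given by

$$Z^2=P+e^2+\tau G^2=M-2\langle x^\dagger,z-x^\dagger\rangle.$$

Then $e\le Z$ and $R(z)\le\mu^{-1/2}\tau Z$. If $Z>\omega$, we conclude from (21), (6), (19) and (13) that

$$Z^2\le C\beta^2\tau^2+C\beta Z^{1-\nu}\big(\tau Z+\Lambda(Z)\big)^\nu\le C\beta^2\tau^2+C(\beta\tau^\nu+\omega)Z.$$

So $Z\le C(\beta\tau^\nu+\omega)$ in all cases. As $\|x-x^\dagger\|\le e+\tau G\le2Z$, this is (16).

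*Step 4: the lower bound.* If $\omega=0$, take $\tilde x=x^\dagger$. Otherwise (12) provides $E\in(\omega/2,\omega]$ and an admissible family with positive heights such that

$$\sum t_Q^2h_Q^{d-2a}\le E^2,\qquad E^{1+\nu}\le2\beta\lambda^\nu,\qquad\text{where }\lambda=\Big\|\sum t_Q\chi_Q\Big\|_r.$$

Keeping the numbers $E$ and $\lambda$ fixed, we replace this family by an admissible one with

$$4^{-a}E^2\le\sum t_Q^2h_Q^{d-2a}\le2E^2,\qquad\Big\|\sum t_Qh_Q^{-2a}\chi_Q\Big\|_{r^*}\le\frac{2E^2}\lambda.\tag{24}$$

For $r=\infty$, keep one cube of height $\lambda$ and pass to a dyadic subcube with $2^{d-2a}E^2<\lambda^2h_Q^{d-2a}\le E^2$. This gives (24).

For $r<\infty$, put

$$p_Q=\frac{t_Q^rh_Q^d}{\lambda^r},\qquad\kappa_Q=\frac{t_Q^2h_Q^{d-2a}}{E^2p_Q}.$$

Then $\sum p_Q=1$ and $\sum\kappa_Qp_Q\le1$. After discarding the cubes with $\kappa_Q>2$, we still have $\sum p_Q\ge1/2$. Replacing a cube by its $2^d$ children, with the same height, preserves admissibility and $\sum p_Q$, and it multiplies $\kappa_Q$ by $4^a$. We can therefore arrange that $2\cdot4^{-a}<\kappa_Q\le2$ for all cubes. This gives the first part of (24). The second part follows from $t_Qh_Q^{-2a}=\kappa_QE^2t_Q^{r-1}\lambda^{-r}$.

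Fix $0\ne\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$, let $\phi_Q$ be its rescaled copy on $Q$, and set

$$g=\sum\pm\tfrac12t_Q\phi_Q.$$

The signs are chosen as follows. If $\sigma(Q)>0$, then $\varepsilon_Q$ is the sum of $\delta+\operatorname{ess\,inf}_Q\eta$ and $\delta-\operatorname{ess\,sup}_Q\eta$, so one of these is at least $t_Q/2$. We take the plus sign if the first one is, and the minus sign otherwise. If $\sigma(Q)=0$, the sign is arbitrary. Then $\|\theta g-\eta\|_Y\le\delta$ for all $\theta\in[0,1]$.

The supports are disjoint, so scaling and (24) give

$$E/C\le\|g\|_{H^a}\le CE,\qquad\|g\|_{W^{2a,r^*}}\le CE^2/\lambda,\qquad N(g)\le CE^{1+\nu}\lambda^{-\nu}\le C\beta.$$

Since $E\le\beta$, we have $y+\theta g\in U$ if $\beta_0$ is small enough. The element $\tilde x=F^{-1}(y+\theta g)$ is consistent. By (10), $|\tilde x-x^\dagger|_{\nu,r}\le C\theta\beta\le\beta$ for a fixed small $\theta>0$. Finally, $\|\tilde x-x^\dagger\|\ge\theta\|g\|_{H^a}/L\ge\omega/C$. This proves (17). ∎

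We now evaluate $\omega$ for several kinds of noise.

**Corollary 1.** *Let the assumptions of Theorem 1 hold, including (10), with fixed $\beta$, and put $s=a\nu$.*

*(a) Full data. Let $\sigma$ be Lebesgue measure. Then always $\omega^{1+\nu}\le\beta(2\delta)^\nu$. For fixed $\delta>0$, we have $\omega=0$ if and only if $\varepsilon_Q=0$ for all $Q$, and in that case $x_n^\delta\to x^\dagger$. The noises with this property form a residual subset of $\{\|\eta\|_\infty\le\delta\}$ with the $L^1$ metric.*

*(b) Uniformly distributed noise. Let $r=2$ and fix $\delta>0$. Suppose that $y$ is measured at the centres of the $m=2^{Jd}$ dyadic cubes of side $2^{-J}$, with independent errors distributed uniformly on $[-\delta,\delta]$. Then*

$$\mathbb E\|x_n^\delta-x^\dagger\|^2=O\big(m^{-\frac{2s}{s+a+d}}\big)\qquad\text{uniformly in }n\ge m^{\frac{3a}{s+a+d}}.\tag{25}$$

*No estimator has a better order uniformly over the class (6).*

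*(c) Rounded data. Let $r=2$, let $\sigma$ be Lebesgue measure, and let $y^\delta$ arise by rounding $y$ to a nearest multiple of $2\delta$. If $y\in C^1(\overline\Omega)$ has no critical point in $\overline\Omega$, then $\omega$ is of exact order $\delta^s$ as $\delta\to0$. In the model problem, if instead $f-c^\dagger y\ge f_0>0$ a.e., then $\omega=O(\delta^\nu)$.*

*Remark 3.* Part (a) recovers the worst case order of [11]. The improvements over it depend on $\delta$ being a tight bound. If $\delta$ is replaced by $\delta+\delta'$, then $\Lambda$ grows by at most $2\delta'$. By (13), the new value of $\omega$ is then at most $2\omega+O(\delta'^{\,\nu/(\nu+1)})$.

For linear $F$, the order (25) is out of reach of every estimator that is affine in the data, such as quadratic Tikhonov regularization with an a priori parameter. As shown in the proof, their worst case mean square error is at least of order $m^{-2s/(2s+2a+d)}$.

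*Proof.* (a) Here $\varepsilon_Q\le2\delta$, hence $\Lambda\le2\delta$, which gives the first bound. If all $\varepsilon_Q$ vanish, then $\Lambda=0$ and $\omega=0$. If one of them is positive, then $\Lambda(E)/E$ is bounded away from zero for small $E$, so $\omega>0$. The countably many sets $\{\eta:\operatorname{ess\,sup}_Q(\pm\eta)>\delta-1/k\}$ are open in the $L^1$ metric. They are dense, since $\eta$ can be set to $\pm\delta$ on a set of small measure. Their intersection consists of the noises with all $\varepsilon_Q=0$.

For (b) and (c) we first simplify (12) in the case $r=2$. For $h=2^{-k}$ put

$$\varepsilon(h)=\Big(h^d\sum_{h_Q=h}\varepsilon_Q^2\Big)^{1/2}.$$

Splitting an admissible family into the cubes with $h_Q\le h$ and those with $h_Q>h$ gives $\Lambda(E)\le h^aE+\varepsilon(h)$. Using only cubes of side $h$ gives $\Lambda(E)\ge\min\{h^aE,\varepsilon(h)\}$. Inserting both into (12), we obtain for every such $h$

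$$\min\{\beta h^s,\,h^{-a}\varepsilon(h)\}\le\omega\le\max\{2\beta h^s,\,h^{-a}\varepsilon(h)\}.\tag{26}$$

(b) Let $h$ be the smallest dyadic side length with $h\ge m^{-1/(s+a+d)}$. A cube of side $h$ contains $\ell=mh^d$ measurement points. The distance of the largest error in it from $\delta$ has second moment $8\delta^2/((\ell+1)(\ell+2))$, and so has the distance of the smallest error from $-\delta$. Hence $\mathbb E\,\varepsilon(h)^2\le32\delta^2(mh^d)^{-2}$, and (25) follows from (26) and (16).

For the lower bound, let $\iota=(\iota_Q)$ range over the $0$-$1$ vectors indexed by the $h^{-d}$ cubes of side $h$, and put

$$x_\iota=F^{-1}\Big(F(x_0)+\theta h^{s+a}\sum\iota_Q\phi_Q\Big).$$

For small fixed $\theta>0$ these elements are well defined, and they satisfy (6) by (10). With the Hamming distance $d_H$, (8) gives

$$\|x_\iota-x_{\iota'}\|^2\ge\theta^2h^{2s+d}\,d_H(\iota,\iota')/C.$$

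If $d_H(\iota,\iota')=1$, the laws of the data have total variation distance at most $mh^d\theta h^{s+a}/(2\delta)$, which is at most $1/2$ for small $\theta$. Assouad's lemma [17, Theorem 2.12] then says that every estimator of $\iota$ has expected Hamming error at least $h^{-d}/4$ for some $\iota$. Moving an estimate of $x^\dagger$ to a nearest $x_\iota$ at most doubles its error. So its worst case mean square error is at least of order $h^{2s}$.

If $F$ is linear, the mean square error of an affine estimator does not change when the noise is replaced by Gaussian noise of the same variance. The total variation distance above is then at most $C\theta h^{s+a}(mh^d)^{1/2}$. The same argument with $h$ of order $m^{-1/(2s+2a+d)}$ gives the bound stated in Remark 3.

(c) Suppose that the oscillation of $y$ on $Q$ exceeds $2\delta$. Then the interior of the interval $y(Q)$ contains both an odd and an even multiple of $\delta$. On the two sides of the odd multiple, $\eta$ comes arbitrarily close to $\delta$ and to $-\delta$ on open subsets of $Q$. Therefore $\varepsilon_Q=0$.

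If $y\in C^1(\overline\Omega)$ has no critical point, its oscillation on small cubes is at least $h_Q/C$. Hence there is a dyadic $h_1$ of order $\delta$ such that the oscillation exceeds $2\delta$ on all cubes of side $h_1$. Then $\varepsilon(h_1)=0$, and (26) gives $\omega=O(\delta^s)$.

Conversely, choose a dyadic $h_2\le h_1$ of order $\delta$ with $\sqrt d\,h_2\|\nabla y\|_\infty\le\delta/2$. Each cube of side $h_1$ contains a point where $y$ is a multiple of $2\delta$. On the subcube $Q$ of side $h_2$ containing this point, $y^\delta$ is constant and $\varepsilon_Q\ge\delta$. Thus $\varepsilon(h_2)\ge\delta/C$, and (26) gives $\omega\ge\delta^s/C$.

Finally, let $-\Delta y\ge f_0$ in the model problem, and let $\xi_Q$ be the centre of $Q$. The function $y(\xi)+f_0|\xi-\xi_Q|^2/(2d)$ is superharmonic. By the minimum principle on the ball inscribed in $Q$, the oscillation of $y$ on $Q$ is at least $f_0h_Q^2/(8d)$. So $\varepsilon(h)=0$ for some $h$ of order $\sqrt\delta$, and (26) with $s=2\nu$ gives $\omega=O(\delta^\nu)$. ∎

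*Remark 4.* The argument of Step 3 also shows that every consistent $z\in\mathcal B$ with $\|z-x_0\|\le\|x^\dagger-x_0\|$ has error at most $C\omega$. So the residual method [5] in $L^\infty$ is optimal for each data set as well.

This fails with a Hilbert data norm. Let $F=T$ be compact and injective with singular system $(\gamma_i,v_i,u_i)_{i\in\mathbb N}$, and take $x_0=0$ and $\nu=\beta=1$. For $\gamma_k<\gamma_i$ put

$$x^\dagger=\gamma_iv_i,\qquad\delta=\gamma_i^3/\gamma_k,\qquad y^\delta=y+\delta u_k.$$

The element $\frac12\gamma_i(v_i+v_k)$ is consistent and has norm $\gamma_i/\sqrt2$. The consistent element of minimal norm therefore has error at least $(1-2^{-1/2})\gamma_i$.

On the other hand, let $\tilde x$ be consistent with source bound $2$. Then $\tilde x-x^\dagger=F^*w$ with $\|w\|\le3$, and consistency gives $\|FF^*w\|^2\le2\delta\gamma_k^2\|w\|$. Hence

$$\|\tilde x-x^\dagger\|^4\le\|w\|^2\|FF^*w\|^2\le54\,\gamma_i^3\gamma_k.$$

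As $\gamma_k/\gamma_i\to0$, the error of the residual method exceeds the uncertainty left by the data by an arbitrarily large factor.

## References

1. C. Clason. $L^\infty$ fitting for inverse problems with uniform noise. *Inverse Problems*, 28:104007, 2012.
2. D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29:207–239, 2019.
3. I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
4. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
5. M. Grasmair, M. Haltmeier, and O. Scherzer. The residual method for regularizing ill-posed problems. *Appl. Math. Comput.*, 218:2693–2710, 2011.
6. P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.
7. B. Hofmann and P. Mathé. Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales. *Inverse Problems*, 34:015007, 2018.
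8. T. Hohage and F. Werner. Convergence rates for inverse problems with impulsive noise. *SIAM J. Numer. Anal.*, 52:1203–1221, 2014.
9. Q. Jin. Convergence rates of Landweber-type methods for inverse problems in Banach spaces. *Inverse Problems*, 41:045011, 2025.
10. M. Jirak, A. Meister, and M. Reiß. Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, 42:1970–2002, 2014.
11. B. Kaltenbacher. Convergence rates for the iteratively regularized Landweber iteration in Banach space. In *System Modeling and Optimization (CSMO 2011)*, pages 38–48. Springer, 2013.
12. D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 44:1346–1371, 2024.
13. F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 74:743–763, 2005.
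14. O. Scherzer. A modified Landweber iteration for solving parameter estimation problems. *Appl. Math. Optim.*, 38:45–68, 1998.
15. N. T. Thao and M. Vetterli. Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates. *IEEE Trans. Signal Process.*, 42:519–531, 1994.
16. J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
17. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
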